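# Dimension-Free Stability of Consensus Trees via Partially Ordered Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus tree summarizes a collection of trees by the structure that most of them share. Such summaries are fragile: one added taxon can erase every edge of the majority-rule tree, and impossibility theorems rule out summaries that never need to be retracted. We show that the damage can be held to a constant. We measure change in the partial order of Valdez Cabrera, Willis and Taeb, where leaves and edges both count as features. We construct a majority consensus rule with two random thresholds such that changing the input trees by $k$ features on average changes the consensus by $O(k)$ features in expectation. The constant depends on neither the number of taxa $p$ nor the number of trees, and the inputs may be non-binary and have unequal leaf sets. For every distribution on trees, the population consensus can be estimated in polynomial time from $n$ samples with expected error $O(p/\sqrt n)$, which is optimal. We also obtain false discovery rate control without exchangeability assumptions or sample splitting. Randomized thresholds, the omission of some leaves and a margin above one half are all shown to be necessary.

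**Keywords:** false discovery rate, Lipschitz continuity, majority rule, phylogenetic trees, rogue taxa, stability

## 1 Introduction

Collections of trees arise whenever a history is estimated many times, with one tree per gene, bootstrap replicate or posterior draw. The standard summary is the majority-rule tree, which keeps the splits found in more than half of the collection. It has a well-known weakness. Take copies of a caterpillar tree on the leaves $1,\dots,p-1$. Attach a new leaf next to leaf $1$ in half of the copies, and next to leaf $p-1$ in the rest. Before the addition the majority-rule tree is fully resolved. Afterwards it has no internal edge.

Valdez Cabrera, Willis and Taeb (2025) cite sensitivity to the choice of genes and genomes as a motivation for their work on tree uncertainty. They arrange trees of varying leaf set and resolution in a partially ordered set (poset), in which a leaf and an edge each count as one feature. In this poset, each input tree of the example moves by one feature, while the consensus moves by about $p$. The poset thus raises a quantitative question: *is there a majority consensus that moves only in proportion to its inputs, however many taxa there are?*

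In this paper, we prove that there is. Let $d$ count the leaf and edge edits between two trees, and let $W$ be the corresponding average distance between two collections. Our rule $C_\xi$ depends on a random pair of thresholds $\xi$ and satisfies
$$\mathbb E_\xi\, d\big(C_\xi(F),C_\xi(F')\big)\le K\,W(F,F')\qquad\text{for all }F,F',$$
with $K$ independent of the numbers of taxa and trees. This one inequality covers added taxa, rogue taxa, collapsed branches, errors in the input trees and changes in the set of genes.

The construction also has statistical consequences. The false discovery procedure of Valdez Cabrera et al. splits the sample and is calibrated through an exchangeability assumption. It relies on a search that they report becomes difficult at about 20 leaves. Our estimator uses the whole sample and runs in polynomial time. It controls their false discovery rate (FDR), relative to a population consensus, for every sampling distribution.

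### 1.1 Related work

**Consensus axioms.** Majority rule is due to Margush and McMorris (1981), and Steel, Dress and Böcker (2000) gave basic limitations on consensus methods. For rooted trees, Bryant, Francis and Steel (2017) asked whether a consensus can be "future-proof", so that adding taxa never removes an existing relationship. They proved this impossible for unanimous, anonymous and neutral methods. Delucchi, Hoessly and Paolini (2020) gave further impossibility results. These theorems exclude zero loss. We work with unrooted trees and ask how small the loss can be.

**Rogue taxa.** Reduced consensus methods delete unstable leaves (Wilkinson, 1996; Pattengale et al., 2011; Aberer, Krompass and Stamatakis, 2013; Smith, 2022). Choosing the deletions to maximize resolution is NP-hard (Deepak, Dong and Fernández-Baca, 2012). Chauve et al. (2017) approximate a consensus objective based on leaf removal, and Lemoine et al. (2018) give rogue-tolerant support values for a fixed tree. To our knowledge, none of these methods has a bound sublinear in $p$ on how far its output tree moves when a taxon is added.

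**Stable algorithms.** Our notion of stability is a form of the Lipschitz continuity under shared randomness studied by Kumabe and Yoshida (2023). Lemma 5 is a discrete version of their residual-distance argument for vertex cover. That argument needs conflicts between pairs of objects, whereas conflicts between trees involve quartets. Our main combinatorial step is a stable reduction to pairwise conflicts.

Three other ingredients have precedents. Naming internal nodes by first leaves in an order follows the tree encodings of Chauve, Colijn and Zhang (2025) and Richman, Zhang and Matsen (2025). Random thresholds are standard in replicable learning (Impagliazzo et al., 2022). The Poincaré–Miranda theorem was used for lower bounds in that area by Chase, Moran and Yehudayoff (2023).

## 2 Background

### 2.1 Tree preliminaries

Let $X$ be a set of $p$ labels. See Semple and Steel (2003) for the standard facts below.

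*Tree.* A tree $T$ consists of a leaf set $\mathcal L(T)\subseteq X$ and a set $\mathcal S(T)$ of pairwise compatible splits of $\mathcal L(T)$. A split is a bipartition with at least two leaves on each side. Other bipartitions are called trivial. An *oriented split* labels the two sides $+$ and $-$, and is viewed as a sign function on $\mathcal L(T)$.

*Restriction.* For $Y\subseteq\mathcal L(T)$, the tree $T|_Y$ has leaf set $Y$, and its splits are the nontrivial restrictions of the splits of $T$. Deleting a leaf suppresses at most one internal vertex, so
$$|\mathcal S(T)|-|\mathcal S(T|_Y)|\le|\mathcal L(T)\setminus Y|. \tag{1}$$

*Quartet.* A tree displays $ab|cd$ if one of its splits separates $\{a,b\}$ from $\{c,d\}$. A split of $Y$ belongs to $T|_Y$ exactly when $T$ displays all quartets across it. Two incompatible splits give different quartets on some four leaves.

### 2.2 Poset preliminaries

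*Order.* Write $T\preceq T'$ if $\mathcal L(T)\subseteq\mathcal L(T')$ and $\mathcal S(T)\subseteq\mathcal S(T'|_{\mathcal L(T)})$. We then call $T$ a subtree of $T'$.

*False discoveries.* Following Valdez Cabrera et al. (2025), who build on Taeb, Bühlmann and Chandrasekaran (2024), set $\operatorname{rank}(T)=|\mathcal S(T)|+|\mathcal L(T)|-4$. Trees without splits have rank zero and are identified with a least element $T_0$. Let $\rho(T,T')$ be the largest rank of a common subtree, and put
$$\mathrm{FDP}(T,T')=\frac{\operatorname{rank}(T)-\rho(T,T')}{\operatorname{rank}(T)},\qquad 0/0=0.$$
An estimate $\widehat T$ of $T$ has FDR $\mathbb E\,\mathrm{FDP}(\widehat T,T)$ and true discovery rate $1-\mathbb E\,\mathrm{FDP}(T,\widehat T)$.

*Edit distance.* An edit deletes a leaf, collapses a split, or reverses one of these operations. Here stars on different leaf sets are kept distinct. Let $d(T,T')\le 2p$ be the least number of edits from $T$ to $T'$. Let $d^+(T,T')\le d(T,T')$ be the least cost when only deletions and collapses are charged. Both satisfy the triangle inequality, and $d^+(T,T')=0$ if $T\preceq T'$.

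**Lemma 1.** *If $d^+(T,T')=k$, then some common subtree of $T$ and $T'$ has at least $|\mathcal L(T)|-k$ leaves and at least $|\mathcal S(T)|-k$ splits. If $T$ has a split, then $\mathrm{FDP}(T,T')\le 2k/|\mathcal S(T)|$.*

All proofs are in the Appendix.

*Collections.* We identify a collection of trees with its empirical distribution. For distributions $F,F'$, let $W(F,F')$ be the minimum of $\mathbb E\,d(G,G')$ over couplings of $G\sim F$ and $G'\sim F'$. A *rule* maps distributions to trees. It is *unanimous* if it maps the point mass at $T$ to $T$, and *neutral* if it commutes with relabeling.

## 3 Stable majority consensus

A constant rule is stable, so we first specify what a consensus must do. Throughout, fix $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1/2]$.

**Definition 1.** Let $G,G'\sim F$ be independent. A tree $T$ is a *majority consensus* of $F$ if:

- **(M1)** every quartet displayed by $T$ is displayed by $G$ with probability greater than $1/2$;
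- **(M2)** every split that lies in $\mathcal S(G)$ with probability at least $1/2+\gamma$ restricts on $\mathcal L(T)$ to a split of $T$ or to a trivial bipartition;
- **(M3)** $|X\setminus\mathcal L(T)|\le\varepsilon\,\mathbb E|\mathcal S(G)\setminus\mathcal S(G')|+(64/\gamma)\,\mathbb E|X\setminus\mathcal L(G)|$.

When the inputs have all leaves, (M3) allows at most $\varepsilon p$ leaves to be omitted, and fewer when the inputs largely agree.

**Theorem 2.** *There is a family of rules $C_\xi$, indexed by a point $\xi$ of a rectangle, with the following properties. Expectations are taken with $\xi$ uniform.*

1. *Every $C_\xi$ is unanimous and neutral, and always returns a majority consensus.*
2. *There is a constant $K=O(\gamma^{-2}\varepsilon^{-1})$, depending only on $\gamma$ and $\varepsilon$, such that for all $F,F'$,*
$$\mathbb E\,d\big(C_\xi(F),C_\xi(F')\big)\le K\,W(F,F').$$
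3. *Given $\xi$ and $n$ independent samples from any $F$, a randomized polynomial-time algorithm returns $\widehat C_\xi$ with*
$$\mathbb E\,d\big(\widehat C_\xi,C_\xi(F)\big)\le\frac{464\,p}{\gamma\sqrt n}.$$

Part 2 gives the following bounds on the expected change in the consensus.

- Adding or removing $k$ taxa costs at most $Kk$ edits, wherever they attach in the input trees.
- Misplacing $k$ leaves per tree costs at most $2Kk$ edits, even if an adversary chooses different leaves in different trees.
- Replacing one of $n$ trees costs at most $2Kp/n$ edits.

Taking $F'$ to be a point mass also gives $\mathbb E\,d(C_\xi(F),T)\le K\,\mathbb E\,d(G,T)$ for every tree $T$. If the inputs are close to some tree, so is the consensus, even when their majority-rule tree is a star. For a given finite collection, resampling and part 3 compute $C_\xi(F)$ exactly, with probability $1-\eta$, in time polynomial in the input size and $1/\eta$.

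The rule departs from classical majority rule in three ways: it is randomized, it may omit leaves, and it needs a margin $\gamma$. None of these can be avoided, and the sampling rate cannot be improved.

**Theorem 3.** *Let $p\ge6$ be divisible by three.*

1. *For every deterministic rule $C$ that returns a majority consensus and every $\eta>0$, there are finite collections of binary trees on $X$ with $W(F,F')<\eta$ and $d(C(F),C(F'))\ge p/24$.*
2. *A randomized unanimous rule that satisfies (M1), and keeps every leaf present in all inputs, has $K\ge p-4$.*
3. *A randomized rule that returns a majority consensus has $K\ge1/(8\gamma)$.*
4. *For every randomized unanimous rule $C_\xi$ and every estimator based on $\xi$ and $n$ samples, some $F$ has $\mathbb E\,d(\widehat C_\xi,C_\xi(F))\ge p/(120\sqrt n)$.*

The next two sections construct the rule, using the constants
$$\theta=\gamma/16,\qquad\lambda=\lceil 2/(\theta\varepsilon)\rceil,\qquad\Lambda=1400+4\lambda,\qquad K=31\Lambda/\theta.$$

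## 4 Aligning two trees

The similarity $\rho$ compares two trees through a largest common subtree. We replace this maximization by an alignment that changes little when either tree is edited.

### 4.1 Signatures of clusters

A *seed* is a pair of independent uniform linear orders on $X$. Given trees $G,G'$, let $V=\mathcal L(G)\cap\mathcal L(G')$, and let $z$ be the earliest element of $V$ in the first order. If $V$ is empty, the alignment is empty. All later minima and sortings use the second order.

The *cluster* of a split is its side not containing $z$. Let $\mathcal C$ and $\mathcal C'$ be the sets of clusters of $G$ and $G'$. Two clusters of one tree are nested or disjoint, so inclusion defines parents and children. For $A\in\mathcal C$, put
$$A^\circ=A\setminus\{\min A\},\qquad P(A)=A^\circ\setminus\bigcup_{B\text{ child of }A}B^\circ .$$
The children and remaining single leaves of $A$ partition it into at least two blocks. The set $P(A)$ consists of their minima other than $\min A$, so it is nonempty. The *signature* of $A$ is the pair
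$$b(A)=\min P(A),\qquad c(A)=\begin{cases}b(A^+)&\text{if $A$ has a parent $A^+$ with }\min A^+=\min A,\\ \min A&\text{otherwise.}\end{cases}$$
Signatures in $\mathcal C'$ are defined in the same way.

**Lemma 4.** *For $A,B\in\mathcal C$, the conditions $b(A)\in B^\circ$ and $c(A)\notin B^\circ$ hold together exactly when $A=B$. The map $b$ is injective, and each leaf lies in the signatures of at most three clusters of $\mathcal C$.*

Call $(A,A')\in\mathcal C\times\mathcal C'$ a *link* if each cluster passes the other's test:
$$b(A)\in A'^\circ,\quad c(A)\notin A'^\circ,\quad b(A')\in A^\circ,\quad c(A')\notin A^\circ.$$

### 4.2 Resolving conflicts

Consider a graph with integer vertex capacities and ordered edges. A *greedy pass* scans the edges. It accepts an edge if both endpoints have capacity left, and then lowers both capacities by one. A vertex is *saturated* if it ends with no capacity.

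**Lemma 5.** *Suppose two edge-ordered graphs have the same vertices and capacities, and coincide after a vertex set $U$ is removed. The number of vertices outside $U$ that are saturated in exactly one of the two passes is at most twice the total capacity of $U$.*

**Algorithm 1 (alignment of $G$ and $G'$).**

1. Form the bipartite graph of links between $\mathcal C$ and $\mathcal C'$. Run a greedy pass with all capacities $2$, sorting links lexicographically by $(b(A),b(A'))$. Let $N$ be the set of links with both endpoints unsaturated.
2. Join each $(A,A')\in N$ to every leaf $y\in V\cap(A\triangle A')$. Run a greedy pass with capacity $1$ on $N$ and $\lambda$ on $V$, sorting edges by $(b(A),y)$.
3. Output the set $Z$ of unsaturated leaves of $V$. Output also the set $M$ of pairs of oriented splits obtained from the unsaturated links in $N$, by giving $A$ and $A'$ the same sign in both possible ways.

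To compare alignments before and after a deletion or collapse, we identify each split of the edited tree with one split from which it arises. This choice is fixed for each edit, independently of the seed and of the other tree. By (1), it leaves out at most one split of the original tree.

**Theorem 6.** *The set $M$ is a partial matching between the oriented splits of $G$ and $G'$. Moreover:*

- **(A1)** *matched splits agree on $Z$;*
- **(A2)** *every oriented split common to $G$ and $G'$ is matched to itself;*
- **(A3)** $|V\setminus Z|\le|\mathcal S(G)\setminus\mathcal S(G')|/\lambda$;
- **(A4)** *if one edit to either tree changes $(M,Z)$ to $(\widetilde M,\widetilde Z)$ under the same seed, then $\mathbb E\big[|M\triangle\widetilde M|+|Z\triangle\widetilde Z|\big]\le\Lambda$.*

## 5 From alignments to a consensus

### 5.1 Scores and votes

Let each tree carry its own seed, and compute $M(G,G')$ and $Z(G,G')$ with the seed of the second argument. We define the consensus for any distribution $\mu$ on seeded trees. For a distribution $F$ on trees, we take $\mu$ to be $F$ with an independent uniform seed attached.

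The *instability* of a leaf $a$ is
$$r_\mu(a)=\mathbb P_{G',G''\sim\mu}\big(a\notin Z(G',G'')\big),$$
where the draws are independent. Put $Y_t(\mu)=\{a:r_\mu(a)\le t\}$.

An *anchor* is a pair $\alpha=(G,e)$, where $e$ is an oriented split of a tree $G$. Write $e_{G'}$ for the partner of $e$ in $M(G,G')$, if it has one. Let $I_\alpha(G',G'')$ be the indicator that $e_{G'}$ and $e_{G''}$ exist and are matched in $M(G',G'')$. Define
$$g_\mu(\alpha,G')=\mathbb E_{G''\sim\mu}I_\alpha(G',G''),\qquad s_\mu(\alpha)=\mathbb E_{G'\sim\mu}\big(g_\mu(\alpha,G')-\tfrac12\big)_+,$$
and $h_\mu(\alpha)=(s_\mu(\alpha)-4\theta)_+\in[0,1/2]$. The anchor is *active* if $h_\mu(\alpha)>0$.

**Lemma 7.** *Let $Q\subseteq X$ satisfy $\sum_{a\in Q}r_\mu(a)<s_\mu(\alpha)$. Then there is a sign pattern on $Q$ that $e_{G'}$ exhibits, for $G'\sim\mu$, with probability at least $\frac12+s_\mu(\alpha)-\sum_{a\in Q}r_\mu(a)$.*

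An active anchor therefore gives each leaf of $Y_\theta(\mu)$ a majority sign, which we call its *vote*. This includes leaves that are missing or misplaced in the anchor's own tree. On any four such leaves, Lemma 7 gives a majority pattern, and it must agree with the four votes. Thus every quartet across a voted split has probability greater than $1/2$. As in the classical Buneman construction (see Semple and Steel, 2003), the voted splits are then pairwise compatible.

For $Y\subseteq Y_\theta(\mu)$ and a split $S$ of $Y$, let $w_{\mu,Y}(G,S)$ be the largest $h_\mu(G,e)$ among active anchors of $G$ whose votes on $Y$ form $S$. Set it to zero if there are none. For a threshold $u\ge0$ and a distribution $\kappa$ on trees, let $T_u[\mu,Y,\kappa]$ be the tree on $Y$ with split set
$$\{S:\ \mathbb E_{G\sim\kappa}\,w_{\mu,Y}(G,S)>u\}.$$
We call this expectation the *weight* of $S$.

**Algorithm 2 (consensus).**

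1. Draw $\xi=(t,u)$ uniformly from $[\theta/2,\theta]\times[\theta,2\theta]$.
2. Output $C_{t,u}(\mu)=T_u[\mu,Y_t(\mu),\mu]$.

The same formula defines $C_{t,u}$ for all $0\le t\le\theta$ and $u\ge0$. Adding unused labels to $X$ does not change the rule, since uniform orders restrict to uniform orders.

Given a sample, attach an independent seed to each tree and let $\mu_n$ be the empirical distribution of the seeded trees. The estimator in Theorem 2 is $\widehat C_\xi=C_\xi(\mu_n)$. It requires $n^2$ alignments and averages over triples of sample trees, so it runs in polynomial time.

### 5.2 Comparing two distributions

For seeded distributions $\mu,\nu$, let $r_{\mu\nu}(a)=\mathbb P(a\notin Z(G',G''))$ with $G'\sim\mu$ and $G''\sim\nu$ independent. Define
$$\Delta(a)=|r_\mu(a)-r_{\mu\nu}(a)|+|r_{\mu\nu}(a)-r_\nu(a)|,$$
$$\Delta(\alpha)=\mathbb E_{G'\sim\mu}|g_\mu(\alpha,G')-g_\nu(\alpha,G')|+|s_\mu(\alpha)-s_\nu(\alpha)|.$$
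The next lemma makes votes agree using one condition on the leaf and one on the anchor. It lets us avoid a union bound over leaf–edge pairs.

**Lemma 8.** *Suppose $\max\{h_\mu(\alpha),h_\nu(\alpha)\}>\Delta(\alpha)$. Then $\alpha$ is active under both distributions, and its two votes agree at every leaf $a$ with $r_\mu(a),r_\nu(a),\Delta(a)\le\theta$.*

**Lemma 9.** *If $U\subseteq Y\subseteq Y_\theta(\mu)$, then $d(T_u[\mu,Y,\kappa],T_u[\mu,U,\kappa])\le2|Y\setminus U|$.*

**Proposition 10.** *Let $\Gamma_t=\sum_S|\mathbb E_{G\sim\mu}w_{\mu,Y}(G,S)-\mathbb E_{G\sim\nu}w_{\mu,Y}(G,S)|$, where $Y=Y_t(\mu)$. Then*
$$\theta\,\mathbb E_\xi\, d\big(C_\xi(\mu),C_\xi(\nu)\big)\le 8\sum_a\Delta(a)+2\,\mathbb E_{G\sim\nu}\sum_e\Delta(G,e)+\mathbb E_t\Gamma_t .$$

Parts 2 and 3 of Theorem 2 both follow by bounding these three terms.

## 6 Consensus selection with false discovery control

For one-sided error guarantees, the thresholds can be fixed. Define two deterministic summaries of $F$:
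$$T^\star=C_{\theta,0}(\mu),\qquad T_\star=C_{\theta,\theta}(\mu)\big|_{Y_{\theta/2}(\mu)}.$$
The *population consensus* $T^\star$ contains every $C_\xi(F)$ as a subtree. Its subtree $T_\star$ keeps the features that clear the thresholds by a margin.

**Algorithm 3 (selection at level $q\in(0,1)$).** Put
$$k=\frac{72\,p}{q\theta}\,e^{-n\theta^2/256}.$$
Output $\widehat T=C_{3\theta/4,\,\theta/2}(\mu_n)$ if this tree has at least $k$ splits, and $\widehat T=T_0$ otherwise.

**Theorem 11.** *Let the $n$ sample trees be independent draws from any $F$.*

1. *The FDR of $\widehat T$ with respect to $T^\star$ is at most $q$. The same holds with respect to any tree on $X$ that displays every quartet of probability greater than $1/2$.*
2. *If $T_\star$ has at least $2k$ splits, then the true discovery rate of $\widehat T$ with respect to $T_\star$ is at least $1-q/2$.*
3. *Both $T_\star$ and $T^\star$ are majority consensus trees of $F$, and $d^+(T,T_\star)\le2K\,\mathbb E_{G\sim F}\,d(T,G)$ for every tree $T$.*

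**Remark 1.** The condition in part 2 holds once $n$ exceeds a constant multiple of $\gamma^{-2}\log\{p/(q\gamma|\mathcal S(T_\star)|)\}$. If $T_\star$ has a constant fraction of the possible splits, this does not grow with $p$.

**Remark 2.** Under the multispecies coalescent, a quartet not displayed by the species tree has probability at most $1/3$ (Allman, Degnan and Rhodes, 2011). Part 1 then controls the FDR with respect to the species tree itself. This remains true if each gene tree is replaced by a random subtree before it is observed, provided the observations stay independent and identically distributed.

## 7 Discussion

A majority consensus can be made stable in the leaf-and-edge poset with a constant that does not depend on the size of the problem. In particular, finding an optimal set of rogue taxa is unnecessary for protection against them. Whichever $k$ taxa are the rogues, our consensus is within $Kk$ expected edits of the one computed without them.

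The results have three limitations. First, the constants are large and unoptimized, so the theorems establish what is achievable and do not yet give a practical calibration. Second, the rule omits any taxon missing from more than a fraction $\theta$ of the inputs, so it is not a supertree method for sparsely overlapping data. Third, like majority rule, it does not resolve relationships supported only by a plurality. We do not know whether dimension-free stability is possible for a rule that recovers the entire species tree under the multispecies coalescent for arbitrarily short branches.

# Appendix

## A Proofs of poset and alignment properties

### A.1 Proof of Lemma 1

Take an edit sequence from $T$ to $T'$ with $k_1$ deletions and $k_2$ collapses, where $k_1+k_2=k$. Let $Y$ be the set of leaves of $T$ that are never deleted. By (1), $T|_Y$ has at least $|\mathcal S(T)|-k_1$ splits.

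Restrict the whole sequence to $Y$. Each collapse removes at most one split, and no other step removes any. The splits common to $T|_Y$ and $T'|_Y$ therefore form the required subtree.

If $k<|\mathcal S(T)|$, this subtree has a split, so $\operatorname{rank}(T)-\rho(T,T')\le2k$. The bound on FDP follows from $\operatorname{rank}(T)\ge|\mathcal S(T)|$. If $k\ge|\mathcal S(T)|$, the bound is trivial. ∎

### A.2 Proof of Lemma 4

Inclusion $A\subseteq B$ implies $A^\circ\subseteq B^\circ$. Together with the definition of $P(A)$, this shows that $b(A)\in B^\circ$ exactly when $A\subseteq B$. In particular, $b$ is injective.

In both cases of its definition, $c(A)\notin A^\circ$. If $A$ has a parent, then in both cases $c(A)\in(A^+)^\circ$. Hence $c(A)\in B^\circ$ for every $B\supsetneq A$, which proves the equivalence.

A leaf $x$ equals $b(A)$ for at most one $A$. If $x=c(A)$ by the first case, then $A^+=b^{-1}(x)$ and $A$ is the child containing $\min A^+$. If $x=c(A)$ by the second case, then $A$ is the largest cluster with minimum $x$. This gives at most three clusters. ∎

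### A.3 Proof of Lemma 5

Run two passes on one graph from different capacity vectors. If an edge is accepted in both runs or in neither, the $\ell_1$ distance between the remaining capacities is unchanged.

Suppose it is accepted only in the first run. Then some endpoint has positive capacity in the first run and none in the second. The distance falls by one there and rises by at most one at the other endpoint. Thus the distance never increases.

Now compare each of the two given passes with the pass on the same graph in which the capacities on $U$ are zero. The two modified passes have identical outcomes, and the triangle inequality proves the claim. ∎

### A.4 Proof of Theorem 6

A link with two unsaturated endpoints was accepted in step 1. An unsaturated cluster meets at most one accepted link, so $N$ is a matching, and so is $M$.

If a link is unsaturated in step 2, all its neighboring leaves are saturated. This gives (A1).

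By Lemma 4, applied in both trees, a cluster in $\mathcal C\cap\mathcal C'$ is linked to its own copy, and neither copy has another link. This link lies in $N$ and has no neighbors in step 2, which gives (A2). At most $|\mathcal S(G)\setminus\mathcal S(G')|$ links of $N$ have neighbors, and each saturated leaf uses up $\lambda$ of them. This gives (A3).

For (A4), suppose $G$ is edited. The argument for $G'$ is the same. It suffices to treat collapses and deletions. A deletion can be performed by first collapsing the split left out by our identification, if there is one. What remains is a *clean* deletion, which is bijective on splits.

**Propagation.** Suppose that $z$ is unchanged. Let $U$ be a set of clusters such that all clusters outside $U$ survive with the same signatures and the same links to one another. Treat a vertex absent from one of two compared graphs as isolated there.

By Lemma 5, saturation in step 1 changes for at most $4|U|$ clusters outside $U$. Adding these to $U$ gives a set of at most $5|U|$ clusters. The old and new matchings $N,\widetilde N$ agree away from this set, and at most $10|U|$ links of $N\cup\widetilde N$ meet it.

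The graphs in step 2 coincide after removing those links and the deleted leaf. By Lemma 5, the number of output links and leaves that change is at most
$$(10|U|+1)+2(10|U|+\lambda)=30|U|+2\lambda+1. \tag{2}$$
For a collapse there is no deleted leaf, and the bound is $30|U|$.

**Collapse of a cluster $B$.** Among surviving clusters, no set $A^\circ$ changes, and $P(A)$ can change only for the parent $B^+$. The value $c(A)$ can change only for the child of $B$ containing $\min B$ and the child of $B^+$ containing $\min B^+$. Indeed, any other child of $B$ still differs in minimum from its new parent, if it has one.

Thus we may take $|U|\le4$, and there are at most $120$ changes.

**Clean deletion of $x\ne z$.** The map $A\mapsto A\setminus\{x\}$ preserves the parent relation. Put
$$R=\{x\}\cup\{\min(A\setminus\{x\}):A\in\mathcal C,\ \min A=x\}.$$
Each $A^\circ$, and hence each $P(A)$, changes only in elements of $R$. So $b(A)$ changes only if its old or new value lies in $R$.

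The same holds for $c(A)$. This is immediate if the same case of its definition applies before and after the deletion. If the first case turns into the second, then $\min A=x$ and the new value is $\min(A\setminus\{x\})\in R$. If the second turns into the first, then $\min A^+=x$ and the old value is $\min A=\min(A^+\setminus\{x\})\in R$.

Let $U$ consist of the clusters of $\mathcal C$ whose old or new signature meets $R$, and the clusters of $\mathcal C'$ whose signature meets $R$. Signatures and links outside $U$ are unchanged. Lemma 4 gives $|U|\le9|R|$.

To bound $|R|$, condition on $z$. For each leaf $y\ne x$ sharing a cluster with $x$, let $A_y$ be the smallest cluster containing both. If $y\in R$, then $x$ is first and $y$ is second in $A_y$. This has probability $1/(|A_y|(|A_y|-1))$.

The clusters containing $x$ are nested. When the leaves $y$ are listed by increasing $|A_y|$, the $j$th therefore has $|A_y|\ge j+1$. Hence
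$$\mathbb E|R|\le1+\sum_{j\ge1}\frac1{j(j+1)}=2.$$
By (2), the expected number of changes is at most $541+2\lambda$.

**Clean deletion of $x=z$.** This occurs with probability at most $1/|V|$. Each link has $b(A)\in A\cap A'\subseteq V$, so either output contains at most $|V|$ links. There are at most $3|V|$ changes, which contribute at most $3$ to the expectation.

Adding the bounds and doubling for orientations gives $2(664+2\lambda)\le\Lambda$. ∎

## B Proofs of stability and estimation

### B.1 Proof of Lemma 7

Let $\pi$ be the largest probability with which $e_{G''}$ exhibits a given pattern in $\{+,-\}^Q$. If $I_\alpha(G',G'')=1$ and $Q\subseteq Z(G',G'')$, then $e_{G''}$ and $e_{G'}$ agree on $Q$, by (A1). So for every $G'$,
$$g_\mu(\alpha,G')\le\pi+\mathbb P_{G''\sim\mu}\big(Q\not\subseteq Z(G',G'')\big).$$
Averaging gives $s_\mu(\alpha)\le(\pi-\frac12)_++\sum_{a\in Q}r_\mu(a)$, and the claim follows. ∎

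### B.2 Proof of Lemma 8

Let $\eta$ be the first term of $\Delta(\alpha)$. The hypothesis gives $s_\mu(\alpha),s_\nu(\alpha)>4\theta+\eta$, so $\alpha$ is active under both distributions.

Suppose the votes at $a$ differ. For each $G'$, the event that $e_{G''}(a)$ and $e_{G'}(a)$ are defined and equal then has probability below $1/2$ under at least one of $\mu,\nu$. By (A1),
$$\min\{g_\mu(\alpha,G'),g_\nu(\alpha,G')\}-\tfrac12\le\mathbb P_{G''\sim\mu}\big(a\notin Z(G',G'')\big)+\mathbb P_{G''\sim\nu}\big(a\notin Z(G',G'')\big).$$
Take positive parts and average over $G'\sim\mu$. This yields $s_\mu(\alpha)-\eta\le r_\mu(a)+r_{\mu\nu}(a)\le3\theta$, a contradiction. ∎

### B.3 Proof of Lemma 9

The splits of $Y$ voted by all active anchors form a tree. By (1), at most $|Y\setminus U|$ splits of $U$ have more than one preimage in this tree. A split with exactly one preimage has the same weight as that preimage, and a split with none has weight zero.

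So after deleting the leaves $Y\setminus U$, at most $|Y\setminus U|$ split edits remain. ∎

### B.4 Proof of Proposition 10

Fix $t$. Let $Y=Y_t(\mu)$, $Y'=Y_t(\nu)$ and $U=\{a\in Y\cap Y':\Delta(a)\le\theta\}$. Pass between the two consensus trees through
$$T_u[\mu,Y,\mu],\quad T_u[\mu,Y,\nu],\quad T_u[\mu,U,\nu],\quad T_u[\nu,U,\nu],\quad T_u[\nu,Y',\nu].$$

On a fixed leaf set, $d$ is at most the size of the symmetric difference of the split sets. The threshold $u$ has density $1/\theta$, so the first step costs at most $\Gamma_t/\theta$ in expectation.

By Lemma 9, the second and fourth steps together cost at most
$$2|Y\triangle Y'|+4|\{a:\Delta(a)>\theta\}|.$$
The threshold $t$ has density $2/\theta$, and $|r_\mu(a)-r_\nu(a)|\le\Delta(a)$. The expectation of this cost is therefore at most $(8/\theta)\sum_a\Delta(a)$.

For the third step, represent each anchor by the vector with entry $h(\alpha)$ at the split it votes on $U$ and zero elsewhere. Then $w(G,\cdot)$ is the coordinatewise maximum of these vectors over the anchors of $G$. By Lemma 8, either both values of $h(\alpha)$ are at most $\Delta(\alpha)$, or the votes on $U$ agree. In each case the two vectors of $\alpha$ are within $2\Delta(\alpha)$ in $\ell_1$. Hence
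$$\sum_S|w_{\mu,U}(G,S)-w_{\nu,U}(G,S)|\le2\sum_e\Delta(G,e).$$
Averaging over $G\sim\nu$ and over $u$ completes the proof. ∎

### B.5 Proof of Theorem 2

**Part 1.** Neutrality holds because seeds are uniform, and (M1) was shown after Lemma 7.

For (M2), let $S$ have frequency $\beta\ge1/2+\gamma$. Let $G$ contain $S$, and let $e$ orient it. By (A2), $I_{(G,e)}(G',G'')=1$ whenever $G'$ and $G''$ contain $S$. Thus $s_\mu(G,e)\ge\beta\gamma>8\theta$ and $h_\mu(G,e)>4\theta$.

Since $e_{G'}=e$ with probability greater than $1/2$, the votes agree with $e$. The restriction of $S$, if nontrivial, has weight greater than $4\theta\beta>2\theta\ge u$.

For (M3), every omitted leaf has $r_\mu(a)>\theta/2$. By (A3), the number of omitted leaves is at most
$$\frac2\theta\,\mathbb E|X\setminus Z(G,G')|\le\frac4\theta\,\mathbb E|X\setminus\mathcal L(G)|+\frac2{\theta\lambda}\,\mathbb E|\mathcal S(G)\setminus\mathcal S(G')|.$$
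The choices of $\theta$ and $\lambda$ give (M3).

If $F$ is the point mass at $T$, then $r_\mu$ is zero on $\mathcal L(T)$ and one elsewhere. Properties (M1) and (M2) then give unanimity.

**Part 2.** Let $\mu,\nu$ be the seeded versions of $F,F'$, and write $W=W(F,F')$. Couple the trees optimally, and give coupled trees the same independent seed. We bound the three terms of Proposition 10.

Applying (A4) along shortest edit sequences, first in one argument of $Z$ and then in the other, gives
$$\sum_a\Delta(a)\le2\Lambda W. \tag{3}$$

Next, fix $G$. The triples $(e,e_{G'},e_{G''})$ with $I_{(G,e)}(G',G'')=1$ are disjoint, because alignments are matchings. An edit of $G'$ or $G''$ affects two of the three alignments. Every triple that disappears contains its own lost pair, and every triple that appears contains its own new pair. So the edit changes at most $2\Lambda$ of the indicators in expectation.

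The first term of $\Delta(G,e)$ involves replacing $G''$, and the second involves replacing both $G'$ and $G''$. Therefore
$$\sum_e\Delta(G,e)\le2\Lambda W+4\Lambda W=6\Lambda W.$$

For the last term, let $H$ come from $G$ by one deletion or collapse. For an oriented split $e$ present in both under our identification, let $\delta_e$ be the probability, over $G'\sim\mu$, that its partner in $G'$ changes, appears or disappears. By (A4), $\sum_e\delta_e\le\Lambda$.

The indicator $I$ can change only if the partner in $G'$ or in $G''$ does. Hence $|h_\mu(G,e)-h_\mu(H,e)|\le2\delta_e$.

Suppose both anchors are active and vote differently at a leaf of $Y=Y_t(\mu)$. By Lemma 7, the two opposite signs have probabilities at least $\frac12+h_\mu(G,e)$ and $\frac12+h_\mu(H,e)$. The partners differ when both signs occur, so $h_\mu(G,e)+h_\mu(H,e)\le\delta_e$.

The split left out by the identification contributes at most $1$. Using the vectors of Section B.4,
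$$\sum_S|w_{\mu,Y}(G,S)-w_{\mu,Y}(H,S)|\le2\Lambda+1\le3\Lambda .$$
Summing along edit sequences gives $\Gamma_t\le3\Lambda W$. Proposition 10 now gives the bound $(16+12+3)\Lambda W/\theta=KW$.

**Part 3.** Take $\nu=\mu_n$, with seeded sample $G_1,\dots,G_n$. We may assume $n\ge16$, since $d\le2p$.

Consider a $[0,1]$-valued function of a seeded tree that depends on at most two specified sample points. Conditionally on those points, its $\mu_n$-mean and its $\mu$-mean differ in expected absolute value by at most
$$\frac1{2\sqrt n}+\frac2n\le\frac1{\sqrt n}. \tag{4}$$
Apply (4) to $r_\mu-r_{\mu\nu}$. Apply it also to $r_{\mu\nu}-r_\nu$, with the second argument fixed at each $G_j$ in turn. This gives $\mathbb E\Delta(a)\le2/\sqrt n$.

For an anchor $\alpha=(G_i,e)$, abbreviate $g_\mu(\alpha,G')$ to $g_\mu$, and similarly for $\nu$. With expectations over $G'$,
$$\Delta(\alpha)\le\mathbb E_\mu|g_\mu-g_\nu|+\big|\mathbb E_\mu(g_\mu-\tfrac12)_+-\mathbb E_\nu(g_\mu-\tfrac12)_+\big|+\mathbb E_\nu|g_\mu-g_\nu|.$$
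Each term is covered by (4), so $\mathbb E[\Delta(\alpha)\mid G_i]\le3/\sqrt n$. Each tree has at most $2p$ anchors.

Finally, for fixed $t$ there are at most $p$ splits voted under $\mu$, and they do not depend on the sample. Thus $\mathbb E\Gamma_t\le p/\sqrt n$. Proposition 10 gives $29p/(\theta\sqrt n)=464p/(\gamma\sqrt n)$. ∎

## C Proof of Theorem 11

Put $\nu=\mu_n$, $\delta=\theta/4$, $\widehat C=C_{3\delta,2\delta}(\nu)$ and $\tau=4e^{-n\theta^2/256}$. Call a leaf or sample anchor *bad* if its value of $\Delta$ exceeds $\delta$, and *good* otherwise.

Replacing one sample point changes $\Delta(a)$ by at most $4/n$. Given $G_i$, the same holds for $\Delta(G_i,e)$. For $n\ge16$, the bounded differences inequality (McDiarmid, 1989) and the means from Section B.5 give
$$\mathbb P(\Delta>\delta)\le\exp\{-(\delta\sqrt n-3)_+^2/8\}\le\tau,$$
where we used $(x-3)_+^2\ge x^2/2-9$. For $n<16$ we have $\tau>1$, so the bound $\tau$ holds for all $n$.

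Let $B$ be the set of bad leaves, and let $J$ be the average number of bad anchors per sample tree. Then $\mathbb E|B|\le p\tau$ and $\mathbb EJ\le2p\tau$. The set $U=\mathcal L(\widehat C)\setminus B$ satisfies
$$\mathcal L(T_\star)\setminus B\subseteq U\subseteq\mathcal L(T^\star),$$
and its leaves meet the conditions of Lemma 8.

**False features.** Call a split of $\widehat C$ *confirmed* if it is voted by a good sample anchor with $h_\nu>\delta$. By Lemma 8, that anchor is active under $\mu$ with the same votes on $U$. Its tree lies in the support of $F$. So a confirmed split restricts on $U$ to a split of $T^\star|_U$ or to a trivial bipartition.

An unconfirmed split has weight above $2\delta$, and $h_\nu\le1/2$. It must therefore be voted by a bad anchor in more than a fraction $2\delta$ of the sample trees. There are at most $J/(2\delta)$ such splits. Collapsing them and deleting the bad leaves gives
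$$d^+(\widehat C,T^\star)\le|B|+J/(2\delta). \tag{5}$$

**Missed features.** Let $S$ be a split of $C_{\theta,\theta}(\mu)$, and write $w(G)=w_{\mu,Y_\theta(\mu)}(G,S)$. Then $\mathbb E_\mu w>4\delta$. Call $S$ *exceptional* in either of two cases:

- $\mathbb E_\nu w\le7\delta/2$;
- more than a fraction $\delta$ of the sample trees have a bad anchor voting $S$ under $\mu$.

Let $E$ count the splits of the first kind. Hoeffding's inequality gives $\mathbb EE\le pe^{-2n\delta^2}\le p\tau$. At most $J/\delta$ splits are of the second kind.

Suppose $S$ is not exceptional and $S|_U$ is nontrivial. For each sample tree with no bad anchor voting $S$, Lemma 8 gives $w_{\nu,U}(G,S|_U)\ge w(G)-\delta$. The weight of $S|_U$ thus exceeds $7\delta/2-\delta-\delta/2=2\delta$, so $S|_U$ is a split of $T_{2\delta}[\nu,U,\nu]$. By Lemma 9, that tree is within $2|B|$ edits of $\widehat C$. Hence
$$d^+(T_\star,\widehat C)\le3|B|+E+J/\delta. \tag{6}$$
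The right sides of (5) and (6) each have expectation at most $9p\tau/\theta=qk/2$.

**Part 1.** Lemma 1 and the reporting rule give $\mathrm{FDP}(\widehat T,T^\star)\le2d^+(\widehat C,T^\star)/k$, whose expectation is at most $q$.

Every quartet of $T^\star$ has probability greater than $1/2$. Any tree on $X$ displaying all such quartets therefore contains $T^\star$ as a subtree. Replacing $T^\star$ by that tree cannot increase FDP.

**Part 2.** Write $D=d^+(T_\star,\widehat C)$. If $D<k$, then $\widehat C$ has more than $k$ splits by Lemma 1, so it is reported. The same lemma gives $\mathrm{FDP}(T_\star,\widehat T)\le D/k$. If $D\ge k$, this inequality is trivial. Taking expectations proves the claim.

**Part 3.** The proofs of (M1)–(M3) in Section B.5 apply to both trees.

Let $m=|Y_\theta(\mu)\setminus Y_{\theta/2}(\mu)|$. For $\xi=(t,u)$ in the rectangle, $C_\xi(\mu)\preceq C_{t,\theta}(\mu)$. By Lemma 9, the latter tree is within $2m$ edits of $C_{\theta,\theta}(\mu)$, which is within $m$ edits of $T_\star$. So $d^+(C_\xi(F),T_\star)\le3m$.

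Now compare $F$ with the point mass at $T$, for which $W=\mathbb E\,d(T,G)$. Instabilities under the point mass are zero or one, so (3) gives $m\le4\Lambda W/\theta$. By Theorem 2,
$$d^+(T,T_\star)\le KW+12\Lambda W/\theta\le2KW.\qquad∎$$

## D Proof of Theorem 3

Write $p=3\ell$. Fix a binary tree made of $\ell$ pendant triples $\{a_i,b_i,c_i\}$. Give triple $i$ type 1 if its cherry is $\{a_i,b_i\}$, and type 0 if it is $\{b_i,c_i\}$. Changing one type takes two edits.

For any tree $T$, set $f_i(T)=0$ if a leaf of triple $i$ is missing. Otherwise set $f_i(T)=1$ if $\{a_i,b_i\}$ is a side of a split of $T$, and $f_i(T)=-1$ if it is not.

One edit changes at most two coordinates of $f$. A collapse changes at most one. Deleting a leaf $y$ can change the coordinate of its own triple. It changes another coordinate $i$ only if $\{a_i,b_i,y\}$ is a side of a split or $\mathcal L(T)=\{a_i,b_i,c_i,y\}$. By compatibility, this happens for at most one complete triple.

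Let $T$ be a majority consensus of a distribution supported on these $2^\ell$ trees. By (M3), $T$ omits at most $\ell/2$ leaves. So it has at least five leaves, and at least $\ell/2$ coordinates of $f(T)$ are nonzero. By (M1), $f_i(T)\le0$ if type 1 has probability at most $1/2$ at triple $i$. By (M2), $f_i(T)\ge0$ if that probability is at least $1/2+\gamma$.

**Part 1.** For $x$ in the grid $\{0,1/m,\dots,1\}^\ell$, let $F_x$ give triple $i$ type 1 independently with probability $x_i$. These distributions are rational, so they are finite collections. Extend $x\mapsto f(C(F_x))$ multilinearly over each grid cell.

The resulting continuous map on $[0,1]^\ell$ has $i$th coordinate at most zero on the face $x_i=0$ and at least zero on the face $x_i=1$. By the Poincaré–Miranda theorem, any such map has a zero. Thus there is a distribution on the corners of one cell under which every $f_i$ has mean zero.

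Draw two corners independently, giving vectors $f$ and $f'$. The values $1$ and $-1$ each have probability at most $1/2$, so $\mathbb P(f_i\ne f_i')\ge\mathbb P(f_i\ne0)/2$. Summing over $i$, some two corners give vectors that differ in at least $\ell/4$ coordinates.

Their consensus trees are at distance at least $\ell/8=p/24$, while their distributions satisfy $W\le2\ell/m$. Take $m>2\ell/\eta$.

**Part 2.** Use the two caterpillars from the Introduction. They share no split, so (M1) forces the consensus on all $p$ leaves to be a star. After the extra leaf is deleted, unanimity forces a tree with $p-4$ splits. Here $W=1$, and each edit changes the number of splits by at most one.

**Part 3.** Let $H_x$ put mass $x$ on the tree with all types 1 and mass $1-x$ on the tree with all types 0. Then $W(H_{1/2},H_{1/2+\gamma})\le2\ell\gamma$.

Any two majority consensus trees of these distributions differ in at least $\ell/2$ coordinates of $f$. They are therefore at distance at least $\ell/4$, which gives $K\ge1/(8\gamma)$.

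**Part 4.** Let $m=\lceil\pi\sqrt n\rceil$ and $x_j=\sin^2(j\pi/(2m))$ for $0\le j\le m$. Consecutive distributions $H_{x_j}$ have Hellinger affinity $\cos(\pi/(2m))$. Their $n$-fold products therefore have total variation distance at most
$$\sqrt{1-\cos^{2n}(\pi/(2m))}\le\frac{\pi\sqrt n}{2m}\le\frac12.$$
Let $R_j$ be the expected error under $H_{x_j}$. Couple consecutive samples to be equal with probability at least $1/2$, independently of $\xi$. The triangle inequality gives
$$R_j+R_{j+1}\ge\tfrac12\,\mathbb E_\xi\, d\big(C_\xi(H_{x_j}),C_\xi(H_{x_{j+1}})\big).$$
By unanimity, the trees $C_\xi(H_0)$ and $C_\xi(H_1)$ differ in all $\ell$ coordinates of $f$, so they are at distance at least $\ell/2$. Summing over $j$ yields
$$\max_jR_j\ge\frac{\ell}{8m}\ge\frac{p}{120\sqrt n}.\qquad∎$$
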